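# Directional Sampling Quasi-Newton Methods and the Exact Asymptotic Complexity of Zeroth-Order Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth expectation from stochastic function values evaluated with common random numbers. Bollapragada and Wild proved that finite-difference quasi-Newton iterations converge linearly to a neighborhood of the solution when one sample size, shared by all coordinates, passes an exact-variance test. We let the method learn its differencing directions and a separate sample size for each direction. The resulting algorithm needs no exact variances. With $N$ function evaluations and $O(\log N)$ iterations, its expected optimality gap is asymptotically at most $\mathcal K/(2N)$, up to a factor arbitrarily close to one. Here $\mathcal K$ is an explicit function of the Hessian and the noise covariance at the solution. We prove that no zeroth-order method can guarantee a smaller constant. In dimension $d$, the gain over any common sample size can reach a factor $(d+1)/2$, and $\mathcal K$ is dimension-free under spectral decay. The results also cover nonsmooth convex sample functions.

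## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)],\tag{1}$$
where only values of $f$ can be observed. A realization of $\zeta$ may be reused at several points, which is the setting of common random numbers (CRN).

Bollapragada and Wild [1] analyze the iteration
$$x_{k+1}=x_k-\alpha H_kg_k,\qquad \Lambda_1I\preceq H_k\preceq\Lambda_2I.\tag{2}$$
They take $g_k=\nabla^{\rm FD}F_{S_k}(x_k)$, the coordinate forward-difference gradient with parameter $\nu$, averaged over a sample $S_k$. Suppose that $F$ is $L$-smooth and satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, and that $|S_k|$ passes a norm test with parameter $\theta$. Their main result [1, Theorem 6] is then
$$\mathbb E[F(x_k)-F^*]\le\Big(1-\frac{\alpha\mu\Lambda_1}{2}\Big)^k(F(x_0)-F^*)+\frac{(\Lambda_1+2\Lambda_2)L^2\nu^2d}{8\mu\Lambda_1}\tag{3}$$
for $\alpha\le\Lambda_1/(4(1+\theta^2)L\Lambda_2^2)$. The test involves unobservable population quantities, and (3) does not bound the number of evaluations. Every realization also costs at least $d+1$ evaluations, even when only a few directions are noisy.

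We determine the best possible error per evaluation and approach it with an iteration of the form (2). For $v\in\mathbb R^d_+$ define
$$\tau(v)=\max_{I\subseteq\{1,\dots,d\}}\frac{\sum_{j\in I}v_j}{|I|+1},\qquad \mathcal K(v)=\Big(\sqrt{\tau(v)}+\sum_{j=1}^d\sqrt{\min\{v_j,\tau(v)\}}\Big)^2.\tag{4}$$
Let $A$ be the Hessian at the minimizer, $\Sigma$ the covariance of the sample gradient there, and $\lambda$ the vector of eigenvalues of $A^{-1}\Sigma$. Our main results are as follows.

* **Upper bound (Theorem 8).** For each $\delta\in(0,1/10]$, an algorithm that knows neither $A$ nor $\Sigma$ uses at most $N$ evaluations and achieves
$$\mathbb E[F(\hat x)-F^*]\le\frac{(1+6\delta)\,\mathcal K(\lambda)+o(1)}{2N}.$$
The remainder is bounded for finite $N$. The leading term does not depend on $\Lambda_1$ or $\Lambda_2$. If the Hessian does not exist, the bound holds with $A=\mu I$.
* **Lower bound (Theorem 9).** No zeroth-order method can guarantee a constant below $\mathcal K(\lambda)$. A method that spends $d+1$ evaluations on each realization cannot guarantee a constant below $(d+1)\sum_j\lambda_j$.

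The constant $\mathcal K(\lambda)$ lies between $(\sum_j\sqrt{\lambda_j})^2$ and twice that quantity. It is therefore bounded independently of $d$ if, for example, $\lambda_j\le j^{-p}$ with $p>2$.

The rest of this section reviews earlier work and states the assumptions. Section 2 presents the algorithm, and Section 3 proves the upper and lower bounds. Section 4 treats nonsmooth sample functions, and Section 5 discusses limitations.

### 1.1 Literature Review

The norm test goes back to Byrd et al. [4], and a version in a weighted norm appears in [17]. Bollapragada, Karamanli, and Wild [2] extend the sampling analysis of [1] to other gradient estimators. They obtain $O(\epsilon^{-1}\log\epsilon^{-1})$ evaluations for accuracy $\epsilon$, with at best linear dependence on $d$, and they review earlier bounds of order $d/\epsilon$. Central differences are treated in [3], and trust-region methods with CRN in [8, 10]. Duchi et al. [6] show that a factor $d$ is unavoidable in the worst case for convex problems.

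When sample gradients are available, the optimal asymptotic gap after $m$ samples is $\operatorname{tr}(A^{-1}\Sigma)/(2m)$ [7, 9, 18]. It is classical that CRN can give finite differences the same order of convergence [14].

The closest result is that of Chen et al. [5]. For averaged Kiefer–Wolfowitz iterations with random directions $v$ drawn from a law fixed in advance, they derive the limiting covariance $A^{-1}\mathbb E[vv^T\Sigma vv^T]A^{-1}$. They also recover the first-order covariance with $d+1$ evaluations per realization. For $A=I$ and $\Sigma=\mathbf 1\mathbf 1^T/d$, Gaussian, spherical, and arbitrarily weighted coordinate directions all give a gap of order at least $d/N$. In this example $\mathcal K=2$. To our knowledge, the optimal constant over all CRN methods has not been determined before.

Independent noise leads to a different theory. For quadratics on a ball, Yu et al. [22] obtain a sharp rate governed by $(\operatorname{tr}A^{-1/2})^2$. For general smooth strongly convex functions the rate $1/N$ is impossible [15, 21], so some condition like Assumption 5 below is needed.

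Several of our tools are standard. Square-root allocation is due to Neyman [16] and was used for partially observed data in [13]. Lemma 2 is a variant of A-optimal design [19] that also charges for the base point of each difference. The gradient correction in our last phase comes from SVRG [9, 11]. The passage from a Bayes bound to a fixed hard instance follows Le Cam's approach to superefficiency.

### 1.2 Notation and Preliminaries

We write $\|x\|_B^2=x^TBx$. For $u\ne0$, let
$$D_u\phi(x)=\frac{\|u\|}{\nu}\Big(\phi\big(x+\nu u/\|u\|\big)-\phi(x)\Big).$$
The $j$th entry of $\nabla^{\rm FD}F_S(x)$ is thus the average of $D_{e_j}f(x,\zeta)$ over $\zeta\in S$. As in the convergence theorems of [1], arithmetic is exact. Our first four assumptions are those of [1].

**Assumption 1.** The realizations $\zeta_1,\zeta_2,\dots$ are i.i.d. A method may request $f(x,\zeta_i)$ for any $x$ and $i$, at the cost of one evaluation. It does not observe $\zeta_i$.

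**Assumption 2.** The gradient of $F$ is $L$-Lipschitz.

**Assumption 3.** $F$ has a unique minimizer $x^*$, with value $F^*$, and $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$.

**Assumption 4.** The matrices $H_k$ are symmetric, and $\Lambda_1I\preceq H_k\preceq\Lambda_2I$ with $\Lambda_1>0$.

Assumption 2 gives $|D_uF(x)-u^T\nabla F(x)|\le L\nu\|u\|/2$. Assumptions 2 and 3 imply quadratic growth [12, Theorem 2 and its proof]:
$$\frac\mu2\|x-x^*\|^2\le F(x)-F^*\le\frac1{2\mu}\|\nabla F(x)\|^2.\tag{5}$$

The last assumption asks for differentiability in mean square at the single point $x^*$.

**Assumption 5.** There is a square-integrable random vector $G=G(\zeta)$ such that
$$\chi(r):=\sup_{x\ne y\in B(x^*,r)}\frac{\mathbb E\big[(f(x,\zeta)-f(y,\zeta)-G^T(x-y))^2\big]}{\|x-y\|^2}$$
tends to $0$ as $r\to0$, and $\sup_r\chi(r)/(1+r^2)<\infty$.

Section 4 shows that this follows from the assumptions made on smooth sample functions in [1]. It implies $\mathbb EG=\nabla F(x^*)=0$. We put $\Sigma=\mathbb E[GG^T]$, $\sigma^2=\operatorname{tr}\Sigma$, and $G_i=G(\zeta_i)$.

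We treat two choices of a curvature matrix $A$ together.

* **Option I** needs no further assumption. Set $A=\mu I$ and $\psi\equiv0$.
* **Option II** applies when $\nabla F$ is differentiable at $x^*$. Set $A=\nabla^2F(x^*)$ and $\psi(r)=\sup_{0<\|e\|\le r}\|\nabla F(x^*+e)-Ae\|/\|e\|$.

In both cases $\mu I\preceq A\preceq LI$, and $\psi(r)\to0$ as $r\to0$. The vector $\lambda$ lists the eigenvalues of $A^{-1}\Sigma$.

**Lemma 1.** Let $\Phi$ have an $L$-Lipschitz gradient, let $\Lambda_1I\preceq H\preceq\Lambda_2I$, and let $0<\alpha\le1/(L\Lambda_2)$. For all $x$ and $g$,
$$\Phi(x-\alpha Hg)\le\Phi(x)-\frac{\alpha\Lambda_1}2\|\nabla\Phi(x)\|^2+\frac1{2L}\|g-\nabla\Phi(x)\|^2.$$

*Proof.* Since $L\alpha\|Hg\|^2\le\|g\|_H^2$, the change in $\Phi$ is at most
$$-\alpha\nabla\Phi(x)^THg+\tfrac\alpha2\|g\|_H^2=-\tfrac\alpha2\|\nabla\Phi(x)\|_H^2+\tfrac\alpha2\|g-\nabla\Phi(x)\|_H^2.$$
The eigenvalue bounds finish the proof. ∎

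## 2 A Directional Sampling Quasi-Newton Algorithm

A *stencil* consists of an invertible matrix $U=[u_1,\dots,u_d]$ and positive integers $n_1,\dots,n_d$. It defines the gradient estimator
$$g=U^{-T}\hat D,\qquad\hat D_j=\frac1{n_j}\sum_{i=1}^{n_j}D_{u_j}f(x,\zeta_i).\tag{6}$$
The directions share the values $f(x,\zeta_i)$, so (6) costs $\sum_jn_j+\max_jn_j$ evaluations. The estimator of [1] is the case $U=I$ with equal $n_j$.

### 2.1 Sample Size Selection

If direction $j$ has variance $v_j$, we want to minimize $\sum_jv_j/n_j$ at a given cost. The solution uses the weights
$$w_j(v)=\sqrt{\min\{v_j,\tau(v)\}/\mathcal K(v)},$$
with the convention $w_j(0)=1/(d+1)$.

**Lemma 2.** Let $v,v'\in\mathbb R_+^d$.

(a) $\sum_jw_j(v)+\max_jw_j(v)=1$ and $\sum_{j:v_j>0}v_j/w_j(v)=\mathcal K(v)$.

(b) If $M\succeq0$ has eigenvalues $v$, there is a matrix $P\succeq0$ with $\operatorname{tr}P=1$ such that
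$$\operatorname{tr}((I+P)W)\,\operatorname{tr}(MW^{-1})\ge\mathcal K(v)\qquad\text{for all }W\succ0.$$

(c) $(\sum_j\sqrt{v_j})^2\le\mathcal K(v)\le2(\sum_j\sqrt{v_j})^2$. Moreover $\mathcal K(v)\le(d+1)\sum_jv_j$, with equality exactly when $\min_jv_j\ge\sum_jv_j/(d+1)$.

(d) $|\sqrt{\mathcal K(v)}-\sqrt{\mathcal K(v')}|\le(d+1)\|v-v'\|_\infty^{1/2}$.

*Proof.* Part (d) holds because $\tau$ is 1-Lipschitz in the maximum norm. The other parts are trivial for $v=0$, so let $v\neq0$ and put $p_j=(v_j-\tau)_+/\tau$.

By (4), $\sum_{j\in I}(v_j-\tau)\le\tau$ for every $I$, with equality for some $I$. Hence $\sum_jp_j=1$. In particular $\max_jv_j>\tau$, which gives the first identity in (a). For $v_j>0$,
$$\sqrt{v_j(1+p_j)}=\frac{v_j}{\sqrt{\min\{v_j,\tau\}}}=\sqrt{\min\{v_j,\tau\}}+p_j\sqrt\tau.$$
Summing gives the second identity in (a), together with
$$\sqrt{\mathcal K(v)}=\sum_j\sqrt{v_j(1+p_j)}.\tag{7}$$

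For (b), let $P$ have eigenvalues $p_j$ in an eigenbasis of $M$. The right side of (7) is the Frobenius inner product of $W^{1/2}(I+P)^{1/2}$ and $W^{-1/2}M^{1/2}$. Now apply the Cauchy–Schwarz inequality.

The bounds in (c) follow from (7), using $0\le p_j\le1$ and Cauchy–Schwarz. Equality in the last bound means that $v_j$ is proportional to $1+p_j=\max\{v_j,\tau\}/\tau$. This happens exactly when all $v_j\ge\tau$. Since $\tau$ is the unique solution of $\sum_j(v_j-\tau)_+=\tau$, that is the stated condition. ∎

Lemma 2 suggests a directional form of the norm test. Choose $U$ with $UU^T=H_k$, and let $\bar D_j$ and $v_j$ be the mean and variance of $D_{u_j}f(x_k,\zeta)$. The *directional norm test* is
$$\sum_jv_j/n_j\le\theta^2\|\bar D\|^2.\tag{8}$$
Put $b=\mathcal K(v)/(\theta^2\|\bar D\|^2)$. The sizes $n_j=\max\{1,\lceil bw_j(v)\rceil\}$ pass the test with at most $b+d+1$ evaluations. Like the tests analyzed in [1], (8) uses population quantities. Algorithm 1 below does not.

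### 2.2 Direction Selection

At a point $z$, draw a pilot sample $S$ of size $\lceil\sqrt N\rceil$ and form
$$\hat\Sigma=\frac1{|S|}\sum_{\zeta\in S}\nabla^{\rm FD}F_{\{\zeta\}}(z)\,\nabla^{\rm FD}F_{\{\zeta\}}(z)^T.$$
Under Option I, set $\hat A=\mu I$. Under Option II, put $s=N^{-1/4}$ and compute the gradient differences
$$y_j=\nabla^{\rm FD}F_S(z+se_j)-\nabla^{\rm FD}F_S(z).$$
Then let $\hat A$ be the Frobenius projection of $[y_1,\dots,y_d]/s$ onto the symmetric matrices with spectrum in $[\mu,L]$.

The directions are generalized eigenvectors of the two estimates:
$$U^T\hat AU=I,\qquad U^T\hat\Sigma U=\operatorname{diag}(\hat\lambda).\tag{9}$$
In particular $UU^T=\hat A^{-1}$, $\|u_j\|^2\le1/\mu$, and $\|U^{-T}\|^2\le L$.

### 2.3 The Complete Algorithm

Each sample below consists of fresh realizations. The matrices $H_k$ may be any matrices that satisfy Assumption 4, such as the safeguarded L-BFGS matrices of [1]. Our evaluation count allows one extra gradient on $S_k$ per iteration for updating them.

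> **Algorithm 1 (Directional sampling quasi-Newton method).**
>
> **Input:** $x_0$, a budget $N$, $\delta\in(0,1/10]$, and $\alpha\in(0,1/(L\Lambda_2)]$.
>
> **Initialization:** Set $\rho=\alpha\mu\Lambda_1$, $\nu=1/N$, and
> $$n=\frac{\delta\rho N}{12(d+1)},\qquad T=\Big\lceil\frac{4\ln N}\rho\Big\rceil,\qquad R=\Big\lceil\frac{98(d+1)}{(\delta\rho)^3}\Big\rceil.$$
>
> 1. For $k=0,\dots,T-1$, take the step (2) with $g_k=\nabla^{\rm FD}F_{S_k}(x_k)$ and $|S_k|=\lceil n(1-\rho/4)^{T-1-k}+\sqrt N\rceil$. Set $z=x_T$.
> 2. Compute $U$ and $\hat\lambda$ at $z$ from (9).
> 3. Let $\bar g$ be the estimator (6) at $z$ with $n_j=\lfloor(1-2\delta)Nw_j(\hat\lambda)+\delta N/(d+1)\rfloor$.
> 4. For $k=T,\dots,T+R-1$, take the step (2) with $|S_k|=\lceil n/R\rceil$ and
> $$g_k=\bar g+\nabla^{\rm FD}F_{S_k}(x_k)-\nabla^{\rm FD}F_{S_k}(z).$$
> 5. Return $\hat x$, drawn uniformly from $x_T,\dots,x_{T+R-1}$.

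Note that $\rho\le\mu/L\le1$ and that $R$ does not depend on $N$.

## 3 Analysis

### 3.1 Directional Norm Test

We begin with the direct counterpart of (3).

**Theorem 3.** Suppose Assumptions 1, 2, and 4 hold. In (2), let $g_k$ be the estimator (6) for a stencil that satisfies $UU^T=H_k$ and (8). Suppose that $H_k$ and the stencil are fixed before the samples of iteration $k$ are drawn, and let $0<\alpha\le1/((1+\theta^2)L\Lambda_2)$. Under Assumption 3,
$$\mathbb E[F(x_k)-F^*]\le(1-\alpha\mu\Lambda_1)^k(F(x_0)-F^*)+\frac{\Lambda_2L^2\nu^2d}{8\mu\Lambda_1}.$$
If $F$ is only bounded below, then
$$\min_{0\le i<k}\mathbb E\|\nabla F(x_i)\|^2\le\frac{2(F(x_0)-\inf F)}{\alpha\Lambda_1k}+\frac{\Lambda_2L^2\nu^2d}{4\Lambda_1}.$$

*Proof.* Condition on the past, and put $h=U^T\nabla F(x_k)$. The step is $-\alpha U\hat D$, and (8) gives $\mathbb E\|\hat D\|^2\le(1+\theta^2)\|\bar D\|^2$. Therefore
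$$\mathbb EF(x_{k+1})\le F(x_k)-\alpha h^T\bar D+\tfrac\alpha2\|\bar D\|^2=F(x_k)-\tfrac\alpha2\|h\|^2+\tfrac\alpha2\|\bar D-h\|^2.$$
Here $\|h\|^2\ge\Lambda_1\|\nabla F(x_k)\|^2$ and $\|\bar D-h\|^2\le L^2\nu^2\operatorname{tr}(H_k)/4\le L^2\nu^2d\Lambda_2/4$. Applying Assumption 3 and iterating gives the first claim. Summing over the iterations gives the second. ∎

With the largest admissible step, the rate depends on $\Lambda_1/\Lambda_2$, whereas the rate in (3) depends on its square. The inner product test of [1] has the better dependence only under an additional orthogonality assumption.

### 3.2 Technical Lemmas for Algorithm 1

Assumptions 1–5 hold throughout Sections 3.2 and 3.3. Write $\Delta_k=\mathbb E[F(x_k)-F^*]$ and $\mathcal K=\mathcal K(\lambda)$, and define
$$\beta=N^{-1/2}+\sup_{r>0}\frac{\chi(r)}{1+\sqrt N\,r^2},$$
$$\Gamma=\sqrt\beta+N^{-1/8}+\psi(N^{-1/4})+\mathbb E\big[\|G\|^2;\ \|G\|>N^{1/16}\big].$$
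For any $r_0>0$, the supremum in $\beta$ is at most $\chi(r_0)+O((1+r_0^{-2})/\sqrt N)$. Hence $\beta\to0$ and $\Gamma\to0$ as $N\to\infty$.

The letter $C$ denotes a quantity that may change from line to line and is at most an absolute power of
$$\Xi=d+L+\mu^{-1}+\sigma^2+\Delta_0+\rho^{-1}+\delta^{-1}.$$
In the lemmas we assume $\Gamma\le\Xi^{-c}$ for a sufficiently large absolute constant $c$. This ensures the finitely many conditions of the form $N\ge C$ or $C\beta\le\rho/2$ used below.

**Lemma 4.** For fixed $x$, $u\ne0$, and $1\le m\le N$,
$$\mathbb E\Big(\frac1m\sum_{i=1}^m\big(D_uf(x,\zeta_i)-u^TG_i\big)-u^T\nabla F(x)\Big)^2\le\frac{C\beta\|u\|^2}m\Big(1+\sqrt N\,(F(x)-F^*)\Big).$$

*Proof.* By homogeneity, let $\|u\|=1$. Each summand has mean $D_uF(x)$, which is within $L\nu/2$ of $u^T\nabla F(x)$. Its variance is at most $\chi(r)\le\beta(1+\sqrt Nr^2)$, where $r=\|x-x^*\|+\nu$. By (5), $r^2\le4(F(x)-F^*)/\mu+2\nu^2$. Finally, $\nu^2\le\beta/m$. ∎

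The first phase reaches a gap of order $1/N$, with a large constant.

**Lemma 5.** $\displaystyle N\Delta_T\le\frac{48(d+1)\sigma^2}{\delta\rho^2L}+C\beta.$

*Proof.* For $k<T$ we have $\sqrt N\le|S_k|\le N$. Lemma 4, applied conditionally on $x_k$, gives
$$\mathbb E\|g_k-\nabla F(x_k)\|^2\le\frac{2\sigma^2+C\beta}{|S_k|}+C\beta\Delta_k.$$
By Lemma 1 and Assumption 3,
$$\Delta_{k+1}\le(1-\rho/2)\Delta_k+\frac{\sigma^2/L+C\beta}{|S_k|}.$$
We have $1-\rho/2\le(1-\rho/4)^2$ and $(1-\rho/2)^T\le N^{-2}$. Hence
$$\Delta_T\le\frac{\Delta_0}{N^2}+\frac{\sigma^2/L+C\beta}n\sum_{j\ge0}(1-\rho/4)^j.$$
The sum equals $4/\rho$. Substituting $n$ proves the claim. ∎

With the realizations of step 3, define the leading error of $\bar g$ by
$$\xi=U^{-T}\Big(\frac1{n_j}\sum_{i=1}^{n_j}u_j^TG_i\Big)_{j=1}^d.\tag{10}$$
It has mean zero conditionally on steps 1 and 2.

**Lemma 6.** The following bounds hold.

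(a) $N\,\mathbb E\|\xi\|^2\le2(d+1)L\sigma^2/(\delta\mu)$, also conditionally on steps 1 and 2.

(b) $N\,\mathbb E\|\bar g-\nabla F(z)-\xi\|^2\le C\beta$.

(c) $N\,\mathbb E\|\xi\|_{A^{-1}}^2\le\mathcal K/(1-2\delta)+C\sqrt\Gamma$.

*Proof.* Since $\delta N\ge2(d+1)$,
$$n_j\ge(1-2\delta)Nw_j(\hat\lambda)+\frac{\delta N}{2(d+1)}.\tag{11}$$
Let $\mathbb E'$ denote expectation conditional on steps 1 and 2. By (9),
$$\mathbb E'\|\xi\|^2_{\hat A^{-1}}=\sum_j\frac{u_j^T\Sigma u_j}{n_j}.\tag{12}$$
Part (a) follows from (11), (12), $\hat A\preceq LI$, and $\sum_ju_j^T\Sigma u_j\le\sigma^2/\mu$. Part (b) follows from (11) and Lemmas 4 and 5.

For (c), put $t=\min\{1,\|\hat\Sigma-\Sigma\|+\|\hat A-A\|\}$. We first show that $\mathbb Et\le C\Gamma$.

*The covariance estimate.* Lemma 4 with $m=1$ and Lemma 5 give $\mathbb E\|\nabla^{\rm FD}F_{\{\zeta\}}(z)-G\|^2\le C\beta$. By Cauchy–Schwarz, replacing the pilot gradients by the $G_i$ changes $\hat\Sigma$ by at most $C\sqrt\beta$ in expected norm. Now split $G_iG_i^T$ according to whether $\|G_i\|\le B:=N^{1/16}$. Bounding the Frobenius variance of the truncated part gives
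$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\sqrt\beta+\frac{B^2}{\sqrt{|S|}}+2\,\mathbb E[\|G\|^2;\|G\|>B]\le C\Gamma.$$

*The curvature estimate.* Under Option I, $\hat A=A$. Under Option II, the terms $G_i$ cancel in $y_j$. Also $\mathbb E[F(z+se_j)-F^*]\le C/\sqrt N$. Lemma 4 therefore gives
$$\mathbb E\|y_j-\nabla F(z+se_j)+\nabla F(z)\|^2\le C\beta s^2.$$
In addition,
$$\|\nabla F(z+se_j)-\nabla F(z)-sAe_j\|\le2L\|z-x^*\|+s\psi(s),$$
and $\mathbb E\|z-x^*\|\le Cs^2$. The projection is onto a convex set containing $A$, so it does not increase the Frobenius error. Thus $\mathbb E\|\hat A-A\|\le C\Gamma$.

*The cost of using estimates.* Suppose $t<1$. Then $\|A^{-1}-\hat A^{-1}\|\le t/\mu^2$ and $u_j^T\Sigma u_j\le\hat\lambda_j+t/\mu$. Part (a), (11), (12), and Lemma 2(a) yield
$$N\,\mathbb E'\|\xi\|^2_{A^{-1}}\le\frac{\mathcal K(\hat\lambda)}{1-2\delta}+Ct.$$
The Rayleigh quotients $x^T\hat\Sigma x/x^T\hat Ax$ and $x^T\Sigma x/x^TAx$ differ by at most $Ct$. By the Courant–Fischer theorem, so do the ordered entries of $\hat\lambda$ and $\lambda$. Lemma 2(d) now gives
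$$N\,\mathbb E'\|\xi\|^2_{A^{-1}}\le\frac{\mathcal K}{1-2\delta}+C\sqrt t.$$
By (a), this also holds when $t=1$. Taking expectations and using Jensen's inequality proves (c). ∎

The last phase approximately minimizes $F$ plus the linear function $\xi^Tx$. The stationary points of this sum do not depend on the matrices $H_k$. This is why $\Lambda_2/\Lambda_1$ disappears from the leading term.

**Lemma 7.** The residual $q=\nabla F(\hat x)+\xi$ satisfies $N\,\mathbb E\|q\|^2/\mu\le\delta^2\mathcal K+C\beta$.

*Proof.* For $k\ge T$, let $\eta_k=g_k-\nabla F(x_k)-\xi$. The terms $G_i$ from $S_k$ cancel in $g_k$, and $|S_k|\ge N/C$. Lemmas 4, 5, and 6(b) give
$$\mathbb E\|\eta_k\|^2\le C\beta(1/N+\Delta_k).$$
Lemma 1 applied to $F$, together with Lemma 6(a), gives $\Delta_{k+1}\le(1-\rho/2)\Delta_k+C/N$. Therefore $\Delta_k\le C/N$ and $\mathbb E\|\eta_k\|^2\le C\beta/N$ throughout step 4.

Now let $\Phi(x)=F(x)-F^*+\xi^T(x-x^*)$. Since $\xi$ is conditionally centered, $\mathbb E\Phi(z)=\Delta_T$. By (5), $\inf\Phi\ge-\|\xi\|^2/(2\mu)$. Lemmas 5 and 6(a), with $L/\mu\le1/\rho$, imply
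$$N\,\mathbb E[\Phi(z)-\inf\Phi]\le\frac{49(d+1)\sigma^2}{\delta\rho^2L}+C\beta.$$
Lemma 1 holds pathwise, and $g_k-\nabla\Phi(x_k)=\eta_k$. Applying it to $\Phi$ and summing over step 4 gives
$$\frac N\mu\,\mathbb E\|q\|^2\le\frac{2N}{\rho R}\,\mathbb E[\Phi(z)-\inf\Phi]+C\beta\le\frac{\delta^2\sigma^2}L+C\beta.$$
Finally, $\sigma^2/L\le\sum_j\lambda_j\le\mathcal K$ by Lemma 2(c). ∎

### 3.3 Convergence Results

**Theorem 8.** Suppose Assumptions 1–5 hold, and use either option. There is an absolute constant $c$ such that, whenever $\Gamma\le\Xi^{-c}$, Algorithm 1 uses at most $N$ evaluations and
$$\mathbb E[F(\hat x)-F^*]\le\frac{(1+6\delta)\,\mathcal K(\lambda)}{2N}+\frac{\Xi^c\sqrt\Gamma}N.\tag{13}$$
In particular,
$$\limsup_{N\to\infty}N\,\mathbb E[F(\hat x)-F^*]\le(1+6\delta)\,\mathcal K(\lambda)/2.$$
For $\alpha=1/(L\Lambda_2)$, the number of iterations is $\frac{4L\Lambda_2}{\mu\Lambda_1}\ln N+O(1)$ as $N\to\infty$.

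*Proof.* By Lemma 2(a), step 3 costs at most $(1-\delta)N$. The other steps cost at most
$$2(d+1)\Big(\frac{4n}\rho+T(\sqrt N+1)\Big)+(d+1)^2\lceil\sqrt N\rceil+3(d+1)(n+R).$$
This is at most $\frac{11}{12}\delta N+C\sqrt N\ln N\le\delta N$. The number of iterations is $T+R$.

Let $\hat g=\nabla F(\hat x)=q-\xi$. Young's inequality gives
$$\|\hat g\|^2_{A^{-1}}\le(1+\delta)\|\xi\|_{A^{-1}}^2+(1+1/\delta)\|q\|^2/\mu.$$
By Lemmas 6(c) and 7,
$$N\,\mathbb E\|\hat g\|^2_{A^{-1}}\le\frac{(1+\delta)^2}{1-2\delta}\,\mathcal K+C\sqrt\Gamma.\tag{14}$$
For $\delta\le1/10$ we have
$$\frac{(1+\delta)^2}{1-2\delta}+8\delta^2\le1+6\delta.\tag{15}$$
Under Option I, (13) now follows from (5).

Under Option II, put $e=\hat x-x^*$ and recall that $s=N^{-1/4}$. If $\|\hat g\|\le\mu s$, then $\|e\|\le\|\hat g\|/\mu\le s$ by (5). In that case
$$F(\hat x)-F^*\le\tfrac12\|e\|_A^2+\tfrac12\psi(s)\|e\|^2,\qquad\tfrac12\|\hat g\|^2_{A^{-1}}\ge\tfrac12\|e\|_A^2-\psi(s)\|e\|^2.$$
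Using (5) in the remaining case, we obtain
$$F(\hat x)-F^*\le\tfrac12\|\hat g\|^2_{A^{-1}}+C\psi(s)\|\hat g\|^2+\frac{\|\hat g\|^2}{2\mu}\mathbf 1\{\|\hat g\|>\mu s\}.\tag{16}$$
By (14), the middle term has expectation at most $C\Gamma/N$.

For the last term, write $G=G'+G''$, where $G'$ is $G\mathbf 1\{\|G\|\le B\}$ minus its mean and $B=N^{1/16}$. Split $\xi=\xi'+\xi''$ accordingly in (10). The mean of $m$ independent centered variables bounded by $b$ has fourth moment at most $3b^4/m^2$. Hence $\mathbb E\|\xi'\|^4\le CB^4/N^2$. The proof of Lemma 6(a) gives $\mathbb E\|\xi''\|^2\le C\Gamma/N$.

Considering which of $\|\xi'\|$ and $\|q-\xi''\|$ is larger, we find
$$\|\hat g\|^2\mathbf 1\{\|\hat g\|>\mu s\}\le\frac{16\|\xi'\|^4}{\mu^2s^2}+8\|q\|^2+8\|\xi''\|^2.$$
Since $B^4/(Ns^2)=N^{-1/4}$, Lemma 7 bounds the expectation of the last term of (16) by $(4\delta^2\mathcal K+C\Gamma)/N$. Combining this with (14) and (15) proves (13). ∎

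Suppose in addition that $\chi(r)=O(r+r^2)$, $\psi(r)=O(r)$, and $\mathbb E\|G\|^4<\infty$. Then $\Gamma=O(N^{-1/8})$. So (13) applies once $N$ exceeds a polynomial in $\Xi$ and these constants, and its remainder is $O(N^{-17/16})$. In this case the choice $\delta=1/\ln N$ removes the factor $1+6\delta$ from the limit, with polylogarithmically many iterations.

### 3.4 Lower Bound

A *method* specifies, for each $N$, a possibly randomized procedure that makes at most $N$ evaluations and returns a point $\hat x_N$. It may query anywhere, return to old realizations, and know $A$ and $\Sigma$.

For $\mu I\preceq A\preceq LI$, let $\mathcal F(A,\Sigma)$ be the set of problems that satisfy Assumptions 1–3 and 5 with $\nabla^2F(x^*)=A$ and $\mathbb E[GG^T]=\Sigma$.

**Theorem 9.** Let $0\le\kappa<\mathcal K(\lambda)$. For every method there is a problem in $\mathcal F(A,\Sigma)$, with $F$ quadratic, on which
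$$\limsup_{N\to\infty}N\,\mathbb E[F(\hat x_N)-F^*]\ge\kappa/2.$$
If the method uses at most $N/(d+1)$ realizations, the same holds for every $0\le\kappa<(d+1)\sum_j\lambda_j$.

*Proof.* *The problems.* Let $\phi(x)=(1+\operatorname{dist}(x,B(0,1))^2)^{1/2}$. Its gradient is 1-Lipschitz and vanishes on the unit ball, and $\phi(x)^2\ge\|x\|^2/2$. Let $J:\mathbb R^d\to\mathbb R^{d+1}$ append a zero coordinate. For $\omega>0$, $\vartheta\in\mathbb R^d$, and $\zeta\sim\mathcal N(0,I_{d+1})$, define
$$f_\vartheta(x,\zeta)=\tfrac12x^TAx+a(x)^T(\zeta+J\vartheta),\qquad a(x)=\big(\Sigma^{1/2}x,\ \omega\phi(x)\big).$$
The mean is a quadratic with Hessian $A$ and minimizer $x_\vartheta^*=-A^{-1}\Sigma^{1/2}\vartheta$.

Let $\Theta=\{\vartheta:\|x^*_\vartheta\|\le1\}$. For $\vartheta\in\Theta$, the sample gradient at $x_\vartheta^*$ is $G=\Sigma^{1/2}J^T\zeta$, and $\chi(r)=O(r^2)$. These problems therefore belong to $\mathcal F(A,\Sigma)$. For every $\vartheta$,
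$$2N(F(\hat x_N)-F^*)=\|Y\|^2,\qquad Y=\sqrt N\big(A^{1/2}\hat x_N+A^{-1/2}\Sigma^{1/2}\vartheta\big).$$

*The posterior.* Give $\vartheta$ the prior $\pi=\mathcal N(0,\varsigma^2I)$, and condition on the random seed of the method. Each evaluation reveals a linear functional of the Gaussian vector $(\vartheta,\zeta_1,\dots,\zeta_N)$, and this functional is determined by the earlier answers. By induction on the evaluations, the posterior is the Gaussian law obtained by treating the realized functionals as fixed.

Suppose realization $i$ is queried $k_i\ge1$ times. Let $\Pi_i$ be the orthogonal projector onto the span of the corresponding vectors $a(x)$. These evaluations reveal exactly $\Pi_i(\zeta_i+J\vartheta)$. The posterior precision matrix of $\vartheta$ is therefore
$$W=\varsigma^{-2}I+\sum_iJ^T\Pi_iJ.$$
Given the observations, $Y$ is Gaussian and its covariance has trace $N\operatorname{tr}(MW^{-1})$. Here $M=\Sigma^{1/2}A^{-1}\Sigma^{1/2}$, which has eigenvalues $\lambda$.

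*The information per evaluation.* Put $\iota=2\|\Sigma\|/\omega^2$. If $x$ is any point queried with realization $i$, then
$$e_{d+1}^T\Pi_ie_{d+1}\ge\frac{\omega^2\phi(x)^2}{\|a(x)\|^2}\ge1-\iota.$$
Hence $\operatorname{tr}(J^T\Pi_iJ)\le k_i-1+\iota$. Take $P$ from Lemma 2(b). Since $J^T\Pi_iJ\preceq I$, we have $\operatorname{tr}(PJ^T\Pi_iJ)\le1$. Summing over $i$ gives
$$\operatorname{tr}((I+P)W)\le(d+1)\varsigma^{-2}+(1+\iota)N.$$
By Lemma 2(b), for every sequence of observations,
$$N\operatorname{tr}(MW^{-1})\ge\kappa_N:=\frac{N\,\mathcal K(\lambda)}{(d+1)\varsigma^{-2}+(1+\iota)N}.\tag{17}$$
The right side tends to $\kappa_\infty=\mathcal K(\lambda)/(1+\iota)$.

*A fixed hard problem.* Every Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Also $\min\{y,b\}\ge y-y^2/(4b)$ for $b>0$. Conditionally on the observations, scale $Y$ down so that its second moment is $\kappa_N$. The two inequalities then show that $r_N(\vartheta)=\mathbb E_\vartheta\min\{\|Y\|^2,b\}$ satisfies
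$$\int r_N\,d\pi\ge\kappa_N-\frac{3\kappa_N^2}{4b}.$$
Because $r_N\le b$, the reverse Fatou lemma gives
$$\int_\Theta\limsup_Nr_N\,d\pi\ge\kappa_\infty-\frac{3\kappa_\infty^2}{4b}-b\,\pi(\Theta^c).$$
Choose $\omega$ and $b$ large, and then $\varsigma$ small, so that the right side exceeds $\kappa$. Some $\vartheta\in\Theta$ then has $\limsup_Nr_N(\vartheta)>\kappa$, which proves the first claim.

If at most $N/(d+1)$ realizations are used, then $W\preceq(\varsigma^{-2}+N/(d+1))I$. The bound in (17) can then be replaced by a sequence that tends to $(d+1)\operatorname{tr}M$. The same argument proves the second claim. ∎

Theorems 8 and 9 together identify the optimal constant.

**Corollary 10.** For all $\mu I\preceq A\preceq LI$ and $\Sigma\succeq0$,
$$\inf_{\text{methods}}\ \sup_{\mathcal F(A,\Sigma)}\ \limsup_{N\to\infty}\ N\,\mathbb E[F(\hat x_N)-F^*]=\frac{\mathcal K(\lambda)}2.$$
Algorithm 1 with Option II is within a factor $1+6\delta$ of this value for all pairs $(A,\Sigma)$ simultaneously.

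Taking $A=\mu I$ shows that the constant under Option I is also sharp. The second part of Theorem 9 applies to the method of [1], whatever test, step lengths, and matrices it uses. By Lemma 2(c), a common sample size is strictly suboptimal unless $\min_j\lambda_j\ge\sum_j\lambda_j/(d+1)$. When $\Sigma$ has rank one, it loses a factor $(d+1)/2$.

## 4 Nonsmooth Subsampled Functions

We now verify Assumption 5 under the variance condition of [1, Assumption 4]. The next lemma covers sample functions with uniformly Lipschitz gradients, as in [1, Assumption 3]. It also covers convex sample functions, such as the $\ell_1$ loss of [1] with a ridge penalty.

**Lemma 11.** Suppose Assumptions 1–3 hold and $\operatorname{Var}f(x,\zeta)\le\omega_1^2+\omega_2^2\|\nabla F(x)\|^2$ for all $x$. Suppose there is $\ell\ge0$ such that $f(\cdot,\zeta)+\frac\ell2\|\cdot\|^2$ is convex for every $\zeta$. Then Assumption 5 holds.

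*Proof.* Adding $\frac\ell2\|x-x^*\|^2$ to $f$ changes $\sqrt{\chi(r)}$ by at most $\ell r$. The mean remains smooth, and the variance remains $O(1+\|x-x^*\|^2)$. We may therefore assume that $f(\cdot,\zeta)$ is convex. We suppress $\zeta$ below.

The quotient $t^{-1}(f(x^*+te_j)+f(x^*-te_j)-2f(x^*))$ is nonnegative and decreases as $t\downarrow0$, and its mean tends to zero. Thus, almost surely, all partial derivatives of $f$ exist at $x^*$. A convex function with this property has a gradient $G$ at $x^*$, and its subgradients at $x$ tend to $G$ as $x\to x^*$ [20, Theorem 25.2 and Corollary 24.5.1]. Hence the Lipschitz constant $Z_r$ of $x\mapsto f(x)-G^Tx$ on $B(x^*,r)$ tends to zero almost surely.

Let $V$ be the largest value of $f-f(x^*)$ at the vertices of the cube $x^*+[-2,2]^d$. It is square integrable. Convexity gives $|f-f(x^*)|\le V$ on this cube, so $f$ is $2V$-Lipschitz on $B(x^*,1)$. Therefore $\|G\|\le2V$ and $Z_1\le4V$. By dominated convergence, $\chi(r)\le\mathbb EZ_r^2\to0$.

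For the growth bound, take $x\neq y$ in $B(x^*,r)$ and put $u=(y-x)/\|y-x\|$. By convexity,
$$f(x)-f(x-u)\le\frac{f(y)-f(x)}{\|y-x\|}\le f(y+u)-f(y).$$
Both outer terms have mean $O(1+r)$ and variance $O(1+r^2)$. Hence $\chi(r)=O(1+r^2)$. ∎

## 5 Final Remarks

Under CRN, the asymptotic cost of accuracy $\epsilon$ is $\mathcal K(\lambda)/(2\epsilon)$ evaluations. A quasi-Newton iteration with learned directions and sample sizes comes arbitrarily close to this cost in $O(\log(1/\epsilon))$ iterations.

The constant is optimal as a function of $(A,\Sigma)$; a particular non-Gaussian problem may be easier. The hard problems in Theorem 9 have sample gradients whose Lipschitz constants are square integrable but unbounded. If a uniform constant is required, the same proof with $\omega=0$ and $P=0$ gives the lower bound $(\sum_j\sqrt{\lambda_j})^2\ge\mathcal K(\lambda)/2$.

We have not optimized $R$ or the budget at which the leading term of (13) takes over, and we report no numerical experiments. For general nonconvex objectives we prove only Theorem 3. It remains open how much of the gain survives when $N$ is too small to estimate a $d\times d$ covariance matrix.
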